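\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Classification Boundary under Arbitrary Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known limits of high-dimensional classification assume that the features are independent or that their covariance is structured. We determine the limits when the covariance matrix is unknown and arbitrary, subject only to bounded variances. There are two Gaussian classes, $p$ features, $n=p^\theta$ observations, and random mean differences. When these are below the noise level, classification is possible if and only if, up to arbitrarily small powers of $p$, some cumulant $\kappa_k$ of the standardized effects satisfies
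\[
\kappa_k^2\min(n^{k-1},p)\gg n .
\]
The size of the effects, which decides the matter under independence, is thus not enough: they must also be non-Gaussian. The resulting phase diagram has infinitely many phases. The boundary is attained in polynomial time by a new linear discriminant, which needs neither the covariance nor the law of the effects. When the effects are rare, we show that a repeated pairing of correlated features attains the Donoho--Jin boundary under every covariance matrix, and improves on it when correlation is informative. Unknown correlation therefore costs a power of $p$ in the dense regime and nothing in the rare regime.
\end{abstract}

\section{Introduction}

Two obstacles face a classifier trained on fewer observations than features. The spectrum of the sample covariance matrix diverges \citep{BL}, and the errors in the estimated means accumulate \citep{FF}. Ignoring correlation avoids the first obstacle, but \citet{FFT} showed that it can be very costly, and asked how the covariance can be used with protection against both. Their answer, the ROAD, minimizes the estimated misclassification rate under an $L_1$ constraint and imposes no sparsity on the covariance. We study the question behind it. If nothing is known about the covariance, how weak may the mean differences be before every classifier fails?

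Let $Y_0,\dots,Y_n$ be independent uniform signs, and let
\begin{equation}\label{model}
X_i=Y_i\mu+Z_i,\qquad Z_i\sim\cN_p(0,\Sigma),\qquad h_j=\sqrt n\,\mu_j\sim\pi ,
\end{equation}
where all the $Y_i$, $Z_i$ and $h_j$ are independent. We observe $(X_i,Y_i)_{i=1}^n$ and $X_0$, and must predict $Y_0$. The effect $h_j$ is on the scale of a $z$-statistic, and its law $\pi$ depends on $p$. Throughout, $n=\lceil p^\theta\rceil$ with $\theta\in(0,1)$ fixed and $p\to\infty$. The linear rule $\sign(w^TX_0)$ has misclassification rate
\begin{equation}\label{err}
W(w)=1-\Phi\{w^T\mu/(w^T\Sigma w)^{1/2}\}.
\end{equation}
Let $\cS$ be the set of \emph{all} covariance matrices with $\max_j\Sigma_{jj}\le1$. Our object is the minimax error
\[
W^*=\inf_{\hat Y}\ \sup_{\Sigma\in\cS}\ \PP(\hat Y\ne Y_0),
\]
where the infimum runs over all classifiers, including nonlinear ones and those that know $\pi$.

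A mean vector drawn independently of $\Sigma$ is also the setting in which \citet[Section 2]{FFT} measure the value of correlation. For a correlation matrix they find that the Fisher discriminant is more efficient than the independence rule by a factor of about $p^{-1}\tr(\Sigma^{-1})\ge1$. At the population level, then, correlation only helps. We show that this remains true in the sample when effects are rare, and fails when they are dense. In the dense case we identify the loss exactly, at the level of exponents.

For $\Sigma=I$, classification boundaries were found by \citet{DJ}, \citet{Jin} and \citet{IPT}; see \citet{MK} for many classes. The closest work to ours is \citet{FJY}, which treats rare effects in model (\ref{model}) when $\Sigma^{-1}$ has polylogarithmically many nonzero entries per row. For the related problem of detection, \citet{HJ} treat decaying correlations and \citet{KG} treat equicorrelation. \citet{DW} compute the error of regularized discriminants under dense random effects when $n$ is proportional to $p$. The theory of sparse discriminants \citep{CL,CZ} concerns stronger signals, for which the Fisher direction can be estimated. So does the oracle inequality for the ROAD \citep{FFT,BJ}. Its error term is at least $c^2\sqrt{\log p/n}$ for an $L_1$ budget $c\ge1/\|\mu\|_\infty$, and this diverges in all the regimes below. To our knowledge, no classification boundary was previously known for an unrestricted covariance matrix.

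Section 2 explains what goes wrong with the usual rules. Section 3 constructs two new discriminants, and Section 4 states the boundaries that they attain. Section 5 is a discussion. The proofs are in the appendix.

\section{Independence Rule and Hidden Factors}

Let $\hat\mu=n^{-1}\sum_iY_iX_i$. If $\Sigma\in\cS$ is diagonal, then
\[
\hat\mu^T\mu=\|\mu\|^2+O_P(\|\mu\|/\sqrt n),\qquad \hat\mu^T\Sigma\hat\mu=O_P(\|\mu\|^2+p/n).
\]
By (\ref{err}), the independence rule $w=\hat\mu$ has vanishing error as soon as
\begin{equation}\label{indep}
\|\mu\|^2\gg\sqrt{p/n}.
\end{equation}

The rest of this section is heuristic. Suppose that half of the noise comes from a few times $n$ factors with generic loadings. The correlations are of order $n^{-1/2}$, no larger than their sampling errors. Yet $\tr(\Sigma^2)\asymp p^2/n$. The statistic $\sqrt n\,\hat\mu^TX_0$ has mean $\pm p\,\E h^2/\sqrt n$ and standard deviation of order $p/\sqrt n$, so it is useless when $\E h^2\to0$. The factors are too many to be estimated and removed.

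One may try higher powers, since cumulants of order above two are blind to Gaussian noise, a principle familiar in signal processing \citep{Men}. Let $w_j$ be the product of $k-1$ independent $z$-statistics for feature $j$. The noise in $w^TX_0$ then has variance $\sum_{i,j}\Sigma_{ij}^k$. For even $k$ this is about $p+p^2n^{-k/2}$ in our example, and it can be as large as $p^2$ for other matrices. We shall see that a correction learned from the data reduces the variance, for every $\Sigma\in\cS$, to about
\[
p+p^2n^{-(k-1)},
\]
while leaving a mean of order $p\kappa_k/\sqrt n$. Here and below $\kappa_k$ is the $k$th cumulant of $\pi$. The squared ratio of mean to standard deviation is of order
\begin{equation}\label{Lambda}
\Lambda_k=\kappa_k^2\,\min(n^{k-1},p)/n .
\end{equation}
Our main theorem says that these ratios decide whether classification is possible.

\section{Two Discriminants}

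\subsection{The sweep discriminant}

Fix $k\ge3$ and put $m=k-1$. One \emph{trial} uses $p_0$ features and $m$ disjoint blocks of $d$ observations, where
\[
p_0=\lfloor p/\lceil\log p\rceil\rfloor,\qquad d=\lfloor n/(2m\lceil\log p\rceil)\rfloor,\qquad M=d^m .
\]
Let $c_j^b\in\R^d$ hold the values of feature $j$ in block $b$, and let $u^b\in\R^d$ hold the labels of that block divided by $\sqrt d$. Write $c_j=(c_j^1,\dots,c_j^m)$ and $u=(u^1,\dots,u^m)$. Define a vector and a matrix of dimension $M$ by
\[
\phi(c)=c^1\otimes\cdots\otimes c^m,\qquad A(c)=\bigotimes_{b=1}^m\{c^b(c^b)^T+I_d\}.
\]
Given $\omega\in[-1,1]^{2m}$ and $\omega_0=1$, their corrected values at feature $j$ are
\begin{equation}\label{correct}
(\hat\phi_j,\hat A_j)=\sum_{l=0}^{2m}\frac{\omega_l}{l!}\,\frac{d^l}{ds^l}\bigl(\phi(c_j+su),A(c_j+su)\bigr)\Big|_{s=0}.
\end{equation}
With $\gamma=1/\{4\cdot3^m\max(M,p_0)\}$, sweep once through the features:
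\begin{equation}\label{sweep}
\xi_1=\phi(u),\qquad \hat w_j=\hat\phi_j^T\xi_j,\qquad \xi_{j+1}=(I-\gamma\hat A_j)\xi_j .
\end{equation}
Features outside the trial get weight zero.

Run $\lceil\log p\rceil$ trials on disjoint features and disjoint observations, each for all $\omega$ in a grid of mesh $p^{-m-2}$. At least half of the observations are left unused. The \emph{sweep discriminant of order $k$} is the vector among all the $\pm\hat w$ that makes the fewest errors on them. For fixed $k$ it is computed in time polynomial in $p$.

With $\gamma=0$ and $\omega=0$, the weight $\hat w_j$ is the product of $z$-statistics from Section 2. The update in (\ref{sweep}) is a damped form of the iteration of \citet{Kac}, run over features instead of observations. It removes from each weight what earlier features have already expressed, so that correlated noise cannot accumulate. The correction (\ref{correct}) is of the kind used for errors in variables \citep{Ste}, with the effects playing the role of the errors. For the right $\omega$ it makes the expected update independent of the labels.

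\subsection{The paired discriminant}\label{sec:pair}

Our second rule is meant for rare effects. It iterates an idea from the S-ROAD2 of \citet{FFT}, namely that a feature with no mean difference can cancel noise in a correlated partner. Its inputs are $\pi$, a number $v\in(0,1]$, an integer $s\ge1$ and a threshold $\lambda$. The basic version has $v=s=1$. Put $\delta_p=(\log p)^{-1/3}$ and $L=\lceil12\log p/\log\log p\rceil$. Let $\hat\Sigma$ be the sample covariance matrix of the first $\lfloor n/\log p\rfloor$ vectors $Y_iX_i$.

\begin{enumerate}
\item Collect greedily, until none is left, vectors $b$ with disjoint supports of size at most $s$ such that $\max_ib_i=\|b\|_\infty=1$ and $b^T\hat\Sigma b\le v(1+\delta_p)$. Divide them by $\sqrt v$.
\item Join $b$ and $b'$ if $|b^T\hat\Sigma b'|>\delta_p$, and take a maximal matching. If at least half of the vectors are unmatched, keep those and go to step 3. Otherwise discard the unmatched vectors, replace each matched pair by the single vector $b-(\delta_p/2)\sign(b^T\hat\Sigma b')\,b'$, and repeat step 2.
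\item For each surviving $b_j$, use the remaining $n'$ observations to form $n'^{-1/2}\sum_iY_ib_j^TX_i$. Add independent centered Gaussian noise of variance $1+\delta_p-b_j^T\hat\Sigma b_j$, and call the result $z_j$. Output
\[
\hat w=\sum_j\{\I(z_j>\lambda)-Q_j(z_j)\}\,b_j .
\]
\end{enumerate}
Here $Q_j$ is the polynomial of degree at most $L$ for which
\begin{equation}\label{fj}
f_j(x)=\E\{\I(x+t_j>\lambda)-Q_j(x+t_j)\},\qquad t_j=\sqrt{n'}\,b_j^T\mu,
\end{equation}
is orthogonal under $\cN(0,1)$ to all polynomials of degree at most $L$. The expectation is over $\mu$ only. We show in the appendix that $Q_j$ exists and is unique for large $p$.

Step 2 stops because every round lowers the variances, as in correlation rounding \citep{BRS}. The polynomial $Q_j$ removes the low-order Hermite components, which carry the influence of small correlations on counts of $z$-statistics \citep{Efr}.

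\section{Asymptotic Properties}

\subsection{Weak effects}

\begin{thm}\label{thm1}
Fix $a,\delta>0$, and let $\pi$ be any sequence of laws supported on $[-p^{-a},p^{-a}]$. Define $\Lambda_k$ by (\ref{Lambda}).
\begin{enumerate}
\item[(i)] If, for some fixed $k$, $\Lambda_k\ge p^\delta$ for all large $p$, then $W^*\to0$. Indeed, the error of the sweep discriminant of order $k$ tends to zero uniformly over $\cS$.
\item[(ii)] If, for each fixed $k$, $\Lambda_k\le p^{-\delta}$ for all large $p$, then $W^*\to1/2$. This holds even if $\Sigma-\frac12I$ is known to be positive semi-definite of rank at most $4(n+1)$.
\end{enumerate}
\end{thm}

Since $\Lambda_1$ and $\Lambda_2$ are at most $p^{-2a}$, the hypothesis of (i) forces $k\ge3$.

\begin{remark}
Let $\pi=\cN(0,p^{-2\alpha})$ with $\alpha>0$. Conditioning on $|h|\le p^{-\alpha}\log p$ changes each cumulant, and the law of the data, by less than any power of $p$. Hence $W^*\to1/2$ for \emph{every} $\alpha>0$. Gaussian effects are therefore useless even when $\|\mu\|^2$ is nearly $p/n$, the square of what suffices under independence by (\ref{indep}).
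\end{remark}

\begin{remark}
The proof of (i) uses normality only to bound the norms of the noise columns and in (\ref{err}), where Chebyshev's inequality would do. Thus (i) holds for any independent and identically distributed centered noise vectors with uniformly sub-Gaussian coordinates and covariance in $\cS$.
\end{remark}

We now specialize to the usual calibration
\begin{equation}\label{three}
\pi(\{0\})=1-p^{-\beta},\qquad \pi(\{\tau\})=\pi(\{-\tau\})=p^{-\beta}/2 .
\end{equation}

\begin{cor}\label{cor1}
Assume (\ref{three}) with $0<\beta<(1-\theta)/2$ and $\tau=p^{-\alpha}$, $\alpha>0$. Let
\[
\alpha^*=\max_{k=4,6,8,\dots}\frac{\min\{(k-1)\theta,1\}-\theta-2\beta}{2k}.
\]
Then $W^*\to0$ if $\alpha<\alpha^*$, and $W^*\to1/2$ if $\alpha>\alpha^*$.
\end{cor}
\begin{proof}
The odd cumulants vanish, and $\kappa_k\sim p^{-\beta-k\alpha}$ for even $k$. Apply Theorem \ref{thm1}.
\end{proof}

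If all effects have the same sign, the same argument gives the maximum over all $k\ge3$.

By (\ref{indep}), independent features with unknown variances can be classified whenever $\alpha<\alpha_0=(1-\theta-2\beta)/4$. We always have $0<\alpha^*\le\alpha_0/2$, so unknown correlation costs at least half of the exponent. At $\theta=1/(k-1)$, with $k\ge4$ even, the maximum is attained at $k$ alone. Each such order thus has its own phase. Table \ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Exponents in the limit $\beta\downarrow0$. A larger exponent means that weaker effects suffice.}\label{tab}
\medskip
\begin{tabular}{l|cccc}
\hline
$\theta$ & $1/2$ & $1/3$ & $1/5$ & $1/7$\\
\hline
Independent features, $\alpha_0$ & $1/8$ & $1/6$ & $1/5$ & $3/14$\\
Arbitrary covariance, $\alpha^*$ & $1/16$ & $1/12$ & $1/15$ & $3/56$\\
Best order $k$ & $4$ & $4$ & $6$ & $8$\\
\hline
\end{tabular}
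\end{table}

\subsection{Rare effects}

Now assume (\ref{three}) with $(1-\theta)/2<\beta<1-\theta$ and $\tau=\sqrt{2r\log p}$, $r>0$. The Donoho--Jin boundary for independent features is
\[
r^*=\begin{cases}\beta-(1-\theta)/2,&\beta\le3(1-\theta)/4,\\
(\sqrt{1-\theta}-\sqrt{1-\theta-\beta})^2,&\beta>3(1-\theta)/4.\end{cases}
\]
We use one published fact about it: \emph{if $\Sigma=I$ and $r<r^*$, every sequence of classifiers has error at least $1/2-o(1)$} \citep[Theorem 1.1]{FJY}.

To describe the gain from correlation, let $\cS(v,s)$ consist of those $\Sigma\in\cS$ for which there are $\lfloor p/s\rfloor$ vectors $b$ with disjoint supports of size at most $s$, $\|b\|_\infty=1$ and $b^T\Sigma b\le v$. These vectors are unknown. Note that $\cS(1,1)=\cS$.

\begin{thm}\label{thm2}
Fix $v\in(0,1]$ and $s\ge1$. If $r>vr^*$, then for a suitable $\lambda$ the error of the paired discriminant tends to zero uniformly over $\cS(v,s)$. In particular, $W^*\to0$ if $r>r^*$, whereas $W^*\to1/2$ if $r<r^*$.
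\end{thm}

For rare effects, independence is therefore the least favorable covariance, even when the covariance is unknown.

\begin{remark}
Consider the leading example of \citet{FFT}, equicorrelation with coefficient $\rho\in(0,1)$. The vectors $(1,-\frac1{s-1},\dots,-\frac1{s-1})$ place it in $\cS((1-\rho)\frac s{s-1},s)$ for large $s$. On the other hand, the data are a noisier version of independent data with variance $1-\rho$. Its boundary is therefore exactly $(1-\rho)r^*$, and the paired discriminant attains it.
\end{remark}

\section{Discussion}

Whether unknown correlation can be harmful is decided at $\beta=(1-\theta)/2$, that is, at $\sqrt{np}$ useful features. With fewer, the effects needed for classification are large enough to show in the tails of the $z$-statistics, where weak correlation can be neutralized. With more, they show only in low-order cumulants, and hidden factors can imitate the $k$th of these up to size $n^{-(k-2)/2}$.

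Several questions remain. Theorem \ref{thm1} determines exponents and not constants, and we have not treated $\beta=(1-\theta)/2$. Its lower bound uses unknown variances; we do not know whether it persists when every variance is known to equal one exactly. The paired discriminant, unlike the sweep, is tuned to $\pi$. Finally, the running time of the sweep is a polynomial of high degree. We offer it as a proof of attainability and have not studied it numerically.

\appendix
\section{Proofs}

Constants $C$ and $c$ do not depend on $p$ or $\Sigma$, and all $o(\cdot)$ terms are uniform in $\Sigma$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The operator norm of a tensor is its largest inner product with a tensor product of unit vectors. In the proof of Theorem \ref{thm1}, $\tau=p^{-a}$.

\subsection{Proof of Theorem \ref{thm1}(i)}

We first analyze a sweep whose steps are unbiased.

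\begin{lem}\label{lem1}
Let $A_1,\dots,A_{p_0}$ be positive definite with $\gamma\tr A_j\le1/4$. Let $(\hat A_j,L_j)$ be independent pairs of random matrices with $\E\hat A_j=A_j$ and, almost surely,
\[
\|A_j^{-1/2}(\hat A_j-A_j)A_j^{-1/2}\|\le1,\qquad \|L_jA_j^{-1/2}\|_F\le1 .
\]
For a fixed $\xi_1$, let $\xi_{j+1}=(I-\gamma\hat A_j)\xi_j$. Put $B_j=(I-\gamma A_{j-1})\cdots(I-\gamma A_1)$ and $V=\sum_j(\E L_j)B_j$. Then
\[
\|V\|_F^2\le3p_0/\gamma,\qquad
\E\Bigl\|\sum_jL_j\xi_j-V\xi_1\Bigr\|^2\le27p_0\max_j\|A_j^{1/2}B_j\xi_1\|^2 .
\]
\end{lem}

\begin{proof}
Since $(I-\gamma A_j)^2\preceq I-\gamma A_j$, every matrix $U$ satisfies
\begin{equation}\label{energy}
\|U(I-\gamma A_j)\|_F^2\le\|U\|_F^2-\gamma\|UA_j^{1/2}\|_F^2 .
\end{equation}

Let $a_j=\E\|A_j^{1/2}\xi_j\|^2$. Fix $j$, and put $U_j=A_j^{1/2}$ and $U_i=U_{i+1}(I-\gamma A_i)$ for $i<j$. Then
\[
A_j^{1/2}\xi_j=A_j^{1/2}B_j\xi_1-\gamma\sum_{i<j}U_{i+1}(\hat A_i-A_i)\xi_i .
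\]
The summands are martingale differences, and the $i$th has second moment at most $\|U_{i+1}A_i^{1/2}\|_F^2\,a_i$. Summing (\ref{energy}) gives $\gamma\sum_{i<j}\|U_{i+1}A_i^{1/2}\|_F^2\le\tr A_j$. Hence $a_j\le\|A_j^{1/2}B_j\xi_1\|^2+\frac14\max_ia_i$, so that
\begin{equation}\label{forward}
\max_ja_j\le\tfrac43\max_j\|A_j^{1/2}B_j\xi_1\|^2 .
\end{equation}

Next put $V_{p_0+1}=0$ and $V_j=\E L_j+V_{j+1}(I-\gamma A_j)$, so that $V_1=V$. Let $v_j=\|V_{j+1}A_j^{1/2}\|_F$. The inner product of the two terms of $V_j$ equals
\[
\bigl\langle(\E L_j)A_j^{-1/2},\ V_{j+1}A_j^{1/2}(I-\gamma A_j)\bigr\rangle\le v_j ,
\]
and $\|\E L_j\|_F^2\le\|A_j\|\le1/\gamma$. By (\ref{energy}),
\[
\|V_j\|_F^2-\|V_{j+1}\|_F^2\le-\gamma v_j^2+2v_j+1/\gamma\le-\gamma v_j^2/2+3/\gamma .
\]
Summing gives $\|V\|_F^2\le3p_0/\gamma$ and $\gamma^2\sum_jv_j^2\le6p_0$. Finally, by telescoping,
\[
\sum_jL_j\xi_j-V\xi_1=\sum_j\{L_j-\E L_j-\gamma V_{j+1}(\hat A_j-A_j)\}\xi_j .
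\]
This is again a sum of martingale differences. Its second moment is at most $\sum_j(2+\gamma v_j)^2a_j\le20p_0\max_ja_j$, and (\ref{forward}) finishes the proof.
\end{proof}

Consider one trial. Write $c_j=\zeta_j+t_ju$, where $\zeta_j$ is noise and $t_j=\sqrt d\,\mu_j$. The noise, $u$ and the $t_j$ are independent. Also $|t_j|\le\tau$, and $t_j$ has cumulants $\tilde\kappa_l=(d/n)^{l/2}\kappa_l$. With probability tending to one, $\|\zeta_j^b\|^2\le2d$ for all $j$ and $b$. We condition on such noise. Put $A_j=A(\zeta_j)$. Then $\tr A_j\le3^mM$, so
\begin{equation}\label{trace}
\gamma\tr A_j\le1/4,\qquad \gamma\sum_j\tr A_j\le M/4 .
\end{equation}
The matrices $A_j$ and $B_j$ do not depend on $u$, and $\E\phi(u)\phi(u)^T=I/M$.

\medskip\noindent\textbf{Step 1 (the ideal correction).}
Define the Appell polynomials $P_l$ by $\sum_lP_l(t)s^l/l!=e^{st}/\E e^{st_1}$. Comparing coefficients gives $P_0=1$ and
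\[
\E P_l(t_j)=0\quad(l\ge1),\qquad \E\,t_jP_l(t_j)=\tilde\kappa_{l+1},\qquad |P_l(t)|\le C\tau^l\quad(|t|\le\tau).
\]
Until Step 4 we take $\omega_l=P_l(0)$. Expand $\phi(\zeta_j+su)=\sum_l\phi_{jl}s^l$ and $A(\zeta_j+su)=\sum_lA_{jl}s^l$. Since $P_i(t)=\sum_l\binom il P_l(0)t^{i-l}$, definition (\ref{correct}) reads
\[
\hat\phi_j=\sum_l\phi_{jl}P_l(t_j),\qquad \hat A_j=\sum_lA_{jl}P_l(t_j).
\]
Given $u$, their means are $\phi(\zeta_j)$ and $A_j$.

The matrix $\{\zeta_j^b(\zeta_j^b)^T+I\}^{-1/2}$ is a contraction that maps both $\zeta_j^b$ and $u^b$ into the unit ball. Taking tensor products gives $\|A_j^{-1/2}\phi_{j0}\|\le1$, $\|A_j^{-1/2}\phi_{jl}\|\le C$ and $\|A_j^{-1/2}A_{jl}A_j^{-1/2}\|\le C$. So for large $p$,
\begin{equation}\label{dom}
\|A_j^{-1/2}\hat\phi_j\|\le2,\qquad\|A_j^{-1/2}(\hat A_j-A_j)A_j^{-1/2}\|\le1 ,
\end{equation}
and Lemma \ref{lem1} can be applied conditionally on $u$.

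The vector $F_j=A_j^{1/2}B_j\phi(u)$ is a polynomial of degree $m$ in independent signs, and $\E\|F_j\|^2\le\tr A_j/M\le3^m$. Bonami's inequality \citep[Chapter 9]{OD}, combined with Minkowski's inequality, gives $(\E\|F_j\|^{2i})^{1/i}\le(2i-1)^m\E\|F_j\|^2$. Taking $i=\lceil\log p\rceil$ yields
\begin{equation}\label{bonami}
\E\max_j\|A_j^{1/2}B_j\phi(u)\|^2\le C\log^mp .
\end{equation}

\medskip\noindent\textbf{Step 2 (the variance).}
Choose vectors $x_j$ with $x_i^Tx_j=\Sigma_{ij}$, so that $\|x_j\|\le1$, and take $L_j=\frac12x_j\hat\phi_j^T$. Then $\hat w^T\Sigma\hat w=4\|\sum_jL_j\xi_j\|^2$. The corresponding $V$ does not depend on $u$, so $\E\|V\phi(u)\|^2=\|V\|_F^2/M$. Lemma \ref{lem1} and (\ref{bonami}) give
\begin{equation}\label{var}
\E\,\hat w^T\Sigma\hat w\le\frac{Cp_0}{\gamma M}+Cp_0\log^mp\le\frac{Cp_0^2\log^mp}{\min(M,p_0)} .
\end{equation}

\medskip\noindent\textbf{Step 3 (the mean).}
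Now take $L_j=\frac12t_j\hat\phi_j^T$. Lemma \ref{lem1} and (\ref{bonami}) give
\begin{equation}\label{mean}
\E\{\sqrt d\,\hat w^T\mu-S(u)\}^2\le Cp_0\log^mp,\qquad
S(u)=\sum_{J\subset\{1,\dots,m\}}\tilde\kappa_{|J|+1}\sum_j\phi_{jJ}^TB_j\phi(u).
\end{equation}
Here $\phi_{jJ}$ is the tensor product whose $b$th factor is $u^b$ for $b\in J$ and $\zeta_j^b$ otherwise.

Multiplying each $u^b$ by a sign $\sigma_b$ multiplies the term indexed by $J$ by $\prod_{b\notin J}\sigma_b$. The average of $S$ over these $2^m$ sign changes is therefore $\tilde\kappa_kp_0G(u)$, where
\[
G(u)=p_0^{-1}\sum_j\phi(u)^TB_j\phi(u).
\]
Since $\|B_j\|\le1$, we have $G\le1$ and $\tr B_{j+1}\ge\tr B_j-\gamma\tr A_j$. By (\ref{trace}), $\E G\ge3/4$, and so $\PP(G\ge1/2)\ge1/2$. The sign changes preserve both $G$ and the law of $u$. Hence
\[
\PP\{|S(u)|\ge|\tilde\kappa_k|p_0/2\}\ge2^{-m-1}.
\]

The hypothesis implies $\kappa_k^2\ge n/p$, so $\tilde\kappa_k^2p_0^2\ge p^{1+\theta-o(1)}$ and the error in (\ref{mean}) is negligible. Together with (\ref{var}), this shows that for large $p$, with probability at least $2^{-m-2}$,
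\begin{equation}\label{success}
\sqrt d\,|\hat w^T\mu|\ge\frac{|\tilde\kappa_k|p_0}4,\qquad \hat w^T\Sigma\hat w\le\frac{p_0^2\log^{m+1}p}{\min(M,p_0)} .
\end{equation}
On this event $(\hat w^T\mu)^2/\hat w^T\Sigma\hat w\ge\Lambda_kp^{-o(1)}\to\infty$.

\medskip\noindent\textbf{Step 4 (the selection).}
Replace the ideal $\omega$ by the nearest grid point, and write $\varepsilon=p^{-m-2}$. This changes $\gamma\hat A_j$ by at most $C\varepsilon$ and $\hat\phi_j$ by at most $C\sqrt M\varepsilon$. By (\ref{dom}), the ideal matrices $I-\gamma\hat A_j$ are contractions. So each $\xi_j$ changes by at most $Cp\varepsilon$, and $\hat w$ changes in $L_1$ norm by at most $Cp^2\sqrt M\varepsilon=o(1)$. Both $\sqrt d\,\hat w^T\mu$ and $(\hat w^T\Sigma\hat w)^{1/2}$ change by $o(1)$, and (\ref{success}) survives up to constants.

For a given $\Sigma$ the trials are independent. With probability tending to one, (\ref{success}) holds in one of them, and then some candidate has error $o(1)$ by (\ref{err}). There are polynomially many candidates. By Hoeffding's inequality, with probability tending to one the unused observations estimate all their errors to within $C\sqrt{\log p/n}$. The selected candidate then has error $o(1)$ as well. \qed

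\subsection{Proof of Theorem \ref{thm1}(ii)}

We let the noise come from $N=4(n+1)$ factors, and give the law of their loadings random cumulant tensors that absorb the cumulants of the effects. No probability law differs from a Gaussian in finitely many cumulants above the second \citep{Mar}. The next lemma provides a substitute that is accurate to any power of $p$.

Let $\B_t\subset\R^N$ be the centered ball of radius $t\sqrt N$. For $T=(T_1,\dots,T_K)$ with $T_k\in(\R^N)^{\otimes k}$, define
\[
\|T\|_*=\max_kN^{k/2-1}\|T_k\|,\qquad D_T=\sum_{k=1}^K\langle T_k,(-\nabla)^{\otimes k}\rangle .
\]
We write $\mathrm d_S$ for the derivative with respect to $T$ in the direction $S$, and $\partial_y$ for the derivative with respect to $x$ in the direction $y$.

\begin{lem}\label{lem2}
Fix positive integers $K$ and $L$. There is a polynomial $H(x;T)$ such that $g_T=e^{H(\cdot\,;T)}$ has the following properties for $x\in\B_4$ and $\|T\|_*\le1$, with $C$ depending only on $K$ and $L$:
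\begin{enumerate}
\item[(a)] $|H(x;T)+\|x\|^2/2|\le CN\|T\|_*$;
\item[(b)] $\|\nabla^bH(x;T)\|\le C$ for all $b\ge2$;
\item[(c)] $|\mathrm d_Sg_T(x)-D_Sg_T(x)|\le CN\|S\|_*\|T\|_*^L\,g_T(x)$ for all $S$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $H_0=-\|x\|^2/2$, and define $H_l$ for $l\ge1$ by the identity of formal power series in $z$
\[
\exp(zD_T)\,e^{H_0}=\exp\Bigl(\sum_{l\ge0}z^lH_l\Bigr).
\]
Then $H_l$ is a polynomial, of degree at most $Kl$ in $x$ and homogeneous of degree $l$ in $T$. The operators $D_S$ and $D_T$ commute, so applying $\mathrm d_S$ to the left side has the same result as applying $zD_S$. By the chain rule,
\begin{equation}\label{rec}
\mathrm d_SH_{l+1}=\sum_{k=1}^K(-1)^k\sum_{\{J_1,\dots,J_i\}}\ \sum_{l_1+\dots+l_i=l}\langle S_k,\nabla^{J_1}H_{l_1}\otimes\cdots\otimes\nabla^{J_i}H_{l_i}\rangle .
\end{equation}
The middle sum runs over the partitions of $\{1,\dots,k\}$, and $\nabla^J$ is the derivative tensor of order $|J|$ placed in the positions $J$.

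For a polynomial $F$ of bounded degree put $[F]=N^{-1}\sup_{\B_4}|F|$. Then
\begin{equation}\label{markov}
\|\nabla^bF(x)\|\le CN^{1-b/2}[F],\qquad x\in\B_4 .
\end{equation}
To see this, restrict $F$ to the span of $x$ and the $b$ directions, and rescale the ball to radius one. On polynomials of bounded degree in at most $b+1$ variables, all norms are equivalent.

Expanding all positions but one in the standard basis writes $\nabla^bF(x)$ as a sum of $N^{b-1}$ rank-one tensors. By (\ref{markov}), their norms add up to at most $CN^{b/2}[F]$. It follows that
\begin{equation}\label{product}
\bigl[\langle S_k,\nabla^{J_1}F_1\otimes\cdots\otimes\nabla^{J_i}F_i\rangle\bigr]\le CN^{k/2-1}\|S_k\|\,[F_1]\cdots[F_i]\le C\|S\|_*[F_1]\cdots[F_i].
\end{equation}
For $S=T$ the left side of (\ref{rec}) is $(l+1)H_{l+1}$. Since $[H_0]=8$, induction gives $[H_l]\le C\|T\|_*^l$ for $l\le L$.

Let $H=\sum_{l\le L}H_l$. Property (a) is immediate, and (b) follows from (\ref{markov}). For (c), expand $e^{-H}D_Se^H$ by the chain rule. By (\ref{rec}), the terms with $l_1+\dots+l_i<L$ add up to $\mathrm d_SH$. The other terms are bounded in number, and by (\ref{product}) each is at most $CN\|S\|_*\|T\|_*^L$.
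\end{proof}

We may assume $\delta\le1$. Take $K=\lfloor1/\theta\rfloor+1$, $\eta=p^{-\delta/4}$ and $\sigma_k=\eta N^{-(k-1)/2}$. Fix $L$ so that $N\eta^L\le1/p$ for large $p$. The hypothesis gives, for each fixed $k$,
\begin{equation}\label{hyp}
|\kappa_k|/\sqrt n\le C\eta\sigma_k\quad(k\le K),\qquad |\kappa_k|/\sqrt n\le p^{-(1+\delta)/2}\quad(k>K).
\end{equation}

\medskip\noindent\textbf{Step 1 (the prior).}
Let all entries of $T$ be independent, those of $T_k$ being $\cN(0,\sigma_k^2)$. A union bound over a net of the unit sphere gives $\|T_k\|\le C\sigma_k\sqrt N$, and hence $\|T\|_*\le C\eta$, with probability tending to one. Let $\nu_T$ be the law with density proportional to $g_T$ on $\B_3$. Given $T$, draw $\ell_1,\dots,\ell_p$ independently from $\nu_T$, and set
\[
\Sigma_{ij}=\tfrac12\I(i=j)+\ell_i^T\ell_j/(18N).
\]
This matrix always lies in $\cS$ and has the form stated in the theorem.

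Let $\Gamma$ be an $(n+1)\times N$ matrix with independent $\cN(0,1/(18N))$ entries. The values of feature $j$ in $X_0,\dots,X_n$ can be written as
\[
\Gamma\ell_j+e_j+h_jn^{-1/2}(Y_0,Y_1,\dots,Y_n)^T ,
\]
with independent $e_j\sim\cN(0,I/2)$. With probability tending to one, the smallest singular value of $\Gamma$ exceeds a positive constant. In that case let $\Gamma^+$ be its pseudo-inverse and put $y_\pm=n^{-1/2}\Gamma^+(\pm1,Y_1,\dots,Y_n)^T$. Then
\[
\|y_\pm\|\le C,\qquad\|y_+-y_-\|\le C/\sqrt n ,
\]
and feature $j$ equals $\Gamma(\ell_j+h_jy_{Y_0})+e_j$.

Give the classifier $\Gamma$, the $e_j$ and the vectors $\ell_j+h_jy_{Y_0}$. Let $P(T,y)$ be the joint law of $(\ell_j+h_jy)_{j\le p}$ given $T$. It suffices to show that, uniformly over $y_\pm$ as above,
\begin{equation}\label{goal}
\mathrm{TV}\{\E P(T,y_+),\ \E P(T,y_-)\}\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2 (trading effects for loadings).}
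For $s\in[0,1]$ let $\dot y=y_+-y_-$, $y_s=y_-+s\dot y$ and
\[
T_k(s)=T_k+\frac{\kappa_k}{k!}(y_+^{\otimes k}-y_s^{\otimes k}),\qquad k\le K .
\]
By (\ref{hyp}), $\|T_k'(s)\|_F\le C\eta\sigma_k$. Thus $T(0)$ is a nonrandom translate of the Gaussian vector $T(1)=T$, and their laws are within $C\eta$ in total variation. So (\ref{goal}) will follow if we show that
\begin{equation}\label{goal2}
\mathrm{TV}\{P(T(1),y_1),\ P(T(0),y_0)\}\to0
\end{equation}
uniformly over $\|T\|_*\le C\eta$. For such $T$, both $\|T(s)\|_*$ and $\|T'(s)\|_*$ are at most $C\eta$.

Write $g=e^H$ for $g_{T(s)}$, and let $f_s(x)=\E g(x-hy_s)$ for $x\in\B_2$. Put $\psi(t)=-\partial_{\dot y}g(x-ty_s)$. By Lemma \ref{lem2}(c),
\begin{equation}\label{deriv}
\frac{\partial f_s(x)}{\partial s}=\E\,h\psi(h)-\sum_{k=1}^K\frac{\kappa_k}{(k-1)!}\E\psi^{(k-1)}(h)+O\{f_s(x)/p\}.
\end{equation}
Fix $K'>K$ with $\tau^{K'}\le1/p$. We use the cumulant expansion \citep{Bar}
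\begin{equation}\label{stein}
\E\,h\psi(h)=\sum_{k=1}^{K'}\frac{\kappa_k}{(k-1)!}\E\psi^{(k-1)}(h)+O\Bigl\{\tau^{K'+1}\sup_{|t|\le\tau}|\psi^{(K')}(t)|\Bigr\}.
\end{equation}
It is exact for polynomials of degree below $K'$, and follows in general from Taylor's theorem and $|\kappa_k|\le C\tau^k$. On substituting (\ref{stein}) into (\ref{deriv}), the first $K$ cumulants cancel.

Let $R(x)=1+|\partial_{y_s}H(x)|+\sqrt n\,|\partial_{\dot y}H(x)|$. By Lemma \ref{lem2}(b) and the chain rule, for $|t|\le\tau$ and $i\le K'$,
\[
g(x-ty_s)=g(x)e^{O(\tau R(x))},\qquad|\psi^{(i)}(t)|\le Cn^{-1/2}R(x)^{i+1}g(x-ty_s).
\]
With (\ref{hyp}), we obtain for large $p$ that, on $\B_2$,
\begin{equation}\label{score}
f_s\le e^Rg,\qquad|\partial\log f_s/\partial s|\le Cp^{-(1+\delta)/2}e^{R}.
\end{equation}

\medskip\noindent\textbf{Step 3 (the Hellinger distance).}
Lemma \ref{lem2}(a) and the Gaussian tail bound give
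\begin{equation}\label{tail}
\int_{\B_4\setminus\B_{3/2}}g\le e^{-cN}\int_{\B_{3/2}}g .
\end{equation}
Let $\bar f_s$ be $f_s$ normalized to a probability density on $\B_2$. It is the law of $\ell+hy_s$, with $\ell\sim\nu_{T(s)}$, conditioned on $\B_2$. By (\ref{tail}), the conditioning event has probability at least $1-e^{-cN}$.

For a vector $y$ of bounded norm, Lemma \ref{lem2}(b) gives $e^{\partial_yH(x)}g(x)\le Cg(x+y)$ on $\B_2$. Apply this to the four vectors $\pm3y_s\pm3\sqrt n\,\dot y$, and use (\ref{tail}):
\[
\int_{\B_2}e^{3R}g\le C\int_{\B_4}g\le C\int_{\B_{3/2}}g\le C\int_{\B_2}f_s .
\]
The Fisher information of the family $\bar f_s$ is the variance of $\partial\log f_s/\partial s$ under $\bar f_s$. By (\ref{score}) and the last display, it is at most $Cp^{-1-\delta}$. Integrating over $s$ gives
\[
\int\bigl(\bar f_1^{1/2}-\bar f_0^{1/2}\bigr)^2\le Cp^{-1-\delta}.
\]
The squared Hellinger distance is subadditive over the $p$ independent features. The distance in (\ref{goal2}) is therefore at most $Cp^{-\delta/2}+2pe^{-cN}\to0$. \qed

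\subsection{Proof of Theorem \ref{thm2}}

The claim for $r<r^*$ follows from the cited result, because $I\in\cS$. Suppose that $r'=r/v>r^*$. In this proof $L$ and $t_j$ are as in Section \ref{sec:pair}.

\medskip\noindent\textbf{Step 1 (the threshold).}
For $q\ge0$ let
\[
y(q)=(\sqrt q-\sqrt{r'})_+^2,\qquad d_1(q)=\beta+y(q)-q,\qquad d_2(q)=1-\theta-q-2d_1(q).
\]
Then $d_2(0)<0$. Let $q_0=\min(4r^*,1-\theta)$, which exceeds $r^*$. Substitution shows that $d_2(q_0)$ would vanish if $r'$ were $r^*$, so $d_2(q_0)>0$. At the largest zero $q_1$ of $d_2$ in $(0,q_0)$ we have $d_1(q_1)=(1-\theta-q_1)/2>0$. Fix $q$ slightly above $q_1$, so that $d_1(q)>0$ and $d_2(q)>0$. Set $\lambda=\sqrt{2q\log p}$ and $y=y(q)$. Note that $y<q<1$ and $1-\beta-y=\{1+\theta-q+d_2(q)\}/2>0$.

\medskip\noindent\textbf{Step 2 (the pairing).}
The matrix $\hat\Sigma$ is independent of $\mu$ and of the remaining observations. We condition on it and assume $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le p^{-\theta/3}$, which has probability tending to one.

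The $\lfloor p/s\rfloor$ vectors in the definition of $\cS(v,s)$ then qualify, up to sign, for step 1 of the procedure. Each chosen support meets at most $s$ of theirs, so at least $\lfloor p/s\rfloor/s$ vectors are collected. Their estimated variances are at most $1+\delta_p\le2$ after scaling.

Each round of pairing keeps at least a quarter of the vectors. It lowers the largest estimated variance by at least $\delta_p^2-\delta_p^2/2$, so there are at most $4/\delta_p^2=o(\log p)$ rounds. Each round at most doubles the largest support size, and multiplies the largest squared norm by at most $1+\delta_p^2/4$.

We therefore end with $p^{1-o(1)}$ vectors $b_j$ having disjoint supports of size $p^{o(1)}$ and $\|b_j\|\le C$. Each has a leading entry equal to $\|b_j\|_\infty=v^{-1/2}$. Since the last matching is maximal, $|b_i^T\hat\Sigma b_j|\le\delta_p$ for $i\ne j$. Also $|b_i^T(\hat\Sigma-\Sigma)b_j|\le p^{-\theta/3+o(1)}$.

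Consequently $z_j=t_j+\zeta_j$, where the $t_j$ are independent of each other and of the centered Gaussian vector $\zeta$. The covariance matrix of $\zeta$ is within $2\delta_p$ of the identity in every entry.

\medskip\noindent\textbf{Step 3 (the polynomials).}
Let $N_j$ be the number of nonzero effects in the support of $b_j$. Then $|t_j|\le N_j\sqrt{2r'\log p}$, and $\PP(N_j\ge i)\le p^{-i\beta+o(1)}$ for fixed $i$. The sequence $i\beta+(\sqrt q-i\sqrt{r'})_+^2$ is convex in $i$ and begins with $q$ and $q+d_1(q)$, so it is never below $q$. Sum over $i\le1/\beta$ and bound the event $N_j>1/\beta$ directly. For a centered Gaussian $\zeta'$ of variance $1+o(1)$ independent of $t_j$, this gives
\begin{equation}\label{exceed}
\PP(\zeta'+t_j>\lambda)\le p^{-q+o(1)} .
\end{equation}
Put $\varrho=1/\log\log p$. By the Cauchy--Schwarz inequality $t_j^2\le CN_j\log p$, and so
\begin{equation}\label{rare}
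\E\{e^{2\varrho t_j^2}\I(t_j\ne0)\}\le(1+p^{-\beta+o(1)})^{p^{o(1)}}-1\le p^{-\beta+o(1)} .
\end{equation}

Let $\mathcal P$ be the space of polynomials of degree at most $L$, with the norm $\|\cdot\|_2$ of $L^2(\cN(0,1))$, and let $\Pi$ be the orthogonal projection onto it. For the orthonormal Hermite polynomials $\mathsf h_l$, Mehler's formula gives
\[
\sum_l\varrho^l\mathsf h_l(x)^2=(1-\varrho^2)^{-1/2}e^{\varrho x^2/(1+\varrho)}.
\]
Since $\varrho^{-L}=p^{o(1)}$,
\begin{equation}\label{point}
|Q(x)|\le p^{o(1)}\|Q\|_2\,e^{\varrho x^2/2},\qquad Q\in\mathcal P .
\end{equation}

Let $\mathcal Tf(x)=\E f(x+t_j)$. This operator maps $\mathcal P$ into itself. By (\ref{rare}) and (\ref{point}), $\|\mathcal TQ-Q\|_2\le p^{-\beta+o(1)}\|Q\|_2$, so it has a bounded inverse on $\mathcal P$. The condition that defines $Q_j$ is $\mathcal TQ_j=\Pi\mathcal T\I(\cdot>\lambda)$, and it therefore has a unique solution.

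For $Q\in\mathcal P$ of norm one and $\zeta'\sim\cN(0,1)$, (\ref{point}) and H\"older's inequality give
\[
\E\,Q(\zeta')\I(\zeta'+t_j>\lambda)\le p^{o(1)}\PP(\zeta'+t_j>\lambda)^{1-2\varrho}.
\]
By (\ref{exceed}), $\|Q_j\|_2\le p^{-q+o(1)}$. Write $U_j=\I(z_j>\lambda)-Q_j(z_j)$. Then (\ref{exceed})--(\ref{point}) yield
\begin{equation}\label{moments}
\E U_j^2\le p^{-q+o(1)},\qquad\E|t_jQ_j(z_j)|\le p^{-\beta-q+o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 4 (the variance).}
For $i\ne j$ we have $\E U_iU_j=\E f_i(\zeta_i)f_j(\zeta_j)$, with $f_j$ from (\ref{fj}). Here $f_j=(I-\Pi)\mathcal T\I(\cdot>\lambda)$, so $\|f_j\|_2\le1$.

We can write $(\zeta_i,\zeta_j)=\sqrt{8\delta_p}\,\chi+\sqrt{1-8\delta_p}\,\chi'$ in law. In this representation $\chi'$ is standard Gaussian, and $\chi$ is an independent centered Gaussian vector whose covariance is within $1/2$ of $I_2$ in operator norm. The density of $\chi$ with respect to $\cN(0,I_2)$ has bounded $L^2$ norm. Averaging over $\chi'$ multiplies a Hermite component of degree $l$ by $(8\delta_p)^{l/2}$, and $f_i\otimes f_j$ has only degrees above $2L$. By the Cauchy--Schwarz inequality,
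\[
|\E U_iU_j|\le C(8\delta_p)^L\le p^{-4+o(1)}.
\]
Since $|b_i^T\Sigma b_j|\le2$, (\ref{moments}) gives
\begin{equation}\label{var2}
\E\,\hat w^T\Sigma\hat w\le p^{1-q+o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 5 (the mean).}
We have $\sqrt{n'}\,\hat w^T\mu=\sum_jt_j\I(z_j>\lambda)-\sum_jt_jQ_j(z_j)$. By (\ref{moments}), the second sum has expected absolute value at most $p^{1-\beta-q+o(1)}$. By (\ref{rare}), the same is true of the terms with $t_j<0$ in the first sum, since they require $\zeta_j>\lambda$.

For the remaining terms, call $j$ good if the leading feature of $b_j$ has effect $+\tau$ and the others in its support have none. Then $t_j\sim\sqrt{2r'\log p}$. With probability tending to one there are $p^{1-\beta-o(1)}$ good indices. Condition on the effects, fix a small $\varepsilon\in(0,q-y)$, and split the good indices into groups of size $\lceil p^{y+\varepsilon}\rceil$.

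Within a group, $\E(\zeta_i-\zeta_j)^2\ge2-8\delta_p$. The Sudakov--Fernique inequality and Gaussian concentration show that the largest $\zeta_j$ exceeds $\sqrt{(2y+\varepsilon)\log p}$ with probability tending to one, and then $z_j>\lambda$. By Markov's inequality, this happens in at least half of the groups with probability tending to one. Since $y+\varepsilon<q$, these terms dominate:
\[
\sqrt{n'}\,\hat w^T\mu\ge p^{1-\beta-y-\varepsilon-o(1)}.
\]
Combining this with (\ref{var2}), with probability tending to one $\hat w^T\mu>0$ and
\[
\frac{(\hat w^T\mu)^2}{\hat w^T\Sigma\hat w}\ge p^{2(1-\beta-y-\varepsilon)-\theta-(1-q)-o(1)}=p^{d_2(q)-2\varepsilon-o(1)} .
\]
For small $\varepsilon$ this tends to infinity, and (\ref{err}) completes the proof. \qed

\end{document}
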